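# A short proof of corrected Bernstein type inequalities for regenerative Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof, by induction on the number of visits to the atom, of the two Bernstein type inequalities of Bertail and Ciołek (2019) in a corrected form. The hypotheses are theirs: a Bernstein moment condition on the sum over a block, and exponential moments for the initial sum and for the sum of absolute values over a block. The printed inequalities are false in general, and we give counterexamples. Two corrections suffice. The bounds are restricted to paths that reach the atom, and the constant in front of the last term is replaced by another explicit constant, independent of the sample size. The new constant is finite whenever the variance parameter is positive or the return time has a second moment. All exponential rates are kept or improved. The proof uses no maximal inequality, no optional stopping and no concentration inequality for independent variables.

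## 1. Introduction

Bernstein's inequality gives a sum of independent variables a Gaussian tail at moderate levels and an exponential tail at large ones. For an additive functional

$$f(X_1)+\cdots+f(X_n)$$

of a Markov chain with an atom, such bounds are usually obtained by cutting the path into independent blocks. This creates two difficulties. The number of blocks is random and depends on the blocks, and the block containing time $n$ is incomplete and does not have the law of a typical block.

Clémençon (2001), Adamczak (2008), Adamczak and Bednorz (2015) and Lemańczyk (2021) follow this route under various assumptions. Banerjee and Alquier (2026) obtain self-normalized bounds for bounded functions. Huang and Li (2024) give a simple proof of a Bernstein inequality under a spectral condition, which is not assumed here. Bertail and Ciołek (2019), cited below as [BC], state two inequalities for unbounded functions with explicit constants. These are their Theorems 3.4 and 3.8, both derived from Montgomery-Smith's maximal inequality.

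We handle both difficulties in a single induction, which looks only at the first return to the atom. It gives one inequality, and both results of [BC] follow by choosing an integer parameter.

The results of [BC] cannot be proved exactly as printed, because they fail for some finite chains. We prove them under the same hypotheses with two changes, neither of which can be omitted. The event that the atom has not been reached by time $n$ is excluded, and their constant $C_2$ is replaced by a constant $K$. Under simple explicit conditions $K\le C_2$, and then only the first change is needed.

Section 2 fixes the notation. Section 3 contains the inequalities and their proof. The counterexamples and a rounding detail are in the Appendix.

## 2. Preliminaries

Let $X=(X_n)_{n\ge0}$ be a positive recurrent Markov chain with initial law $\nu$, stationary law $\mu$ and an accessible atom $A$. We write $\mathbb P_A$ for the law of the chain started in $A$, and put

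$$\tau=\min\{i\ge1:X_i\in A\},\qquad \alpha=\mathbb E_A\tau<\infty,\qquad l_n=\#\{1\le i\le n:X_i\in A\}.$$

We assume that $\tau<\infty$ $\mathbb P_\nu$-almost surely. Note that $l_n\ge1$ if and only if $\tau\le n$. By the strong Markov property, $(X_{\tau+i})_{i\ge1}$ is independent of the path up to time $\tau$ and has the law of $(X_i)_{i\ge 1}$ under $\mathbb P_A$.

Let $f$ be $\mu$-integrable and centered, so that $\mu(f)=0$. Set

$$S_n=\sum_{i=1}^nf(X_i),\qquad \xi=S_\tau,\qquad \eta=\sum_{i=1}^{\tau}|f(X_i)|.$$

The occupation formula for $\mu$ gives $\mathbb E_A\xi=\alpha\mu(f)=0$. Since $|S_n-(\xi-S_n)|\le\eta$ for $n\le\tau$, we have

$$|S_n-\xi/2|\le\eta/2\qquad\text{whenever } n\le\tau. \tag{2.1}$$

## 3. Exponential inequalities for additive functionals

The assumptions are those of [BC].

- **A1.** There are $\sigma\ge0$ and $M>0$ such that $\mathbb E_A|\xi|^p\le\frac12\,p!\,\sigma^2M^{p-2}$ for all integers $p\ge2$.
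- **A2.** There is $\lambda_0>0$ such that $C_1=\mathbb E_\nu e^{\lambda_0|\xi|}<\infty$.
- **A3.** There is $\lambda_1>0$ such that $C_2=\mathbb E_Ae^{\lambda_1\eta}<\infty$.

*Remark 3.1.* In [BC], $\sigma^2$ is called the asymptotic variance, which is $\mathbb E_A\xi^2/\alpha$. With that value, A1 for $p=2$ forces $\alpha=1$ or $\sigma=0$. We let $\sigma^2$ be any number for which A1 holds. This includes their case, and also the natural choice $\sigma^2=\mathbb E_A\xi^2$.

For $v\ge0$ and $y>0$ write

$$G(v,y)=\exp\left(-\frac{y^2}{2(v+My)}\right).$$

Theorem 3.4 of [BC] asserts that, under A1–A3, $\mathbb P_\nu(|S_n|\ge x)$ is at most

$$18\,G(n\sigma^2,x/90)+C_1e^{-\lambda_0x/3}+C_2e^{-\lambda_1x/3}. \tag{3.1}$$

Their Theorem 3.8 adds a Bernstein moment condition on $\tau$, called A4. For $a,N>0$ put

$$u=N\sqrt n,\qquad s_1=\frac{x}{3(1+a)},\qquad s_2=\frac{ax}{3(1+a)}.$$

The asserted bound is then

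$$2\,G(\lfloor n/\alpha\rfloor\sigma^2,s_1)+18\,G(u\sigma^2,s_2/30)+\mathbb P_\nu(l_n>n/\alpha+u)+C_1e^{-\lambda_0x/3}+C_2e^{-\lambda_1x/3}. \tag{3.2}$$

The proofs in [BC] treat the block containing time $n$ as a typical block, although it is biased towards long ones. They also take for granted that $\tau\le n$. Both points affect the statements.

**Proposition 3.2.**

1. *There are finite irreducible aperiodic chains, with bounded $f$ and satisfying A1–A4, for which $\mathbb P_\nu(|S_n|\ge x,\ \tau\le n)$ is arbitrarily close to $1$ while (3.1) and (3.2) are arbitrarily close to $0$. One can arrange that $\sigma^2=\mathbb E_A\xi^2>0$.*
2. *Without the restriction $\tau\le n$, both bounds can fail even when $C_2$ is replaced by the constant $K$ of Theorem 3.5.*
3. *There is a chain satisfying A1–A3, with $\sigma=0$ and $\mathbb E_A\tau^2=\infty$, for which no finite constant in place of $C_2$ makes (3.1) a bound on $\mathbb P_\nu(|S_n|\ge x,\ \tau\le n)$ for all $n$ and $x$.*

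The proof is in the Appendix. Before the positive results, we compare our argument with earlier ones.

**Remarks 3.3.**

1. The proof in [BC] combines a block decomposition, Montgomery-Smith's inequality and the classical Bernstein inequality. For (3.2), the random sum is split again at the index $\lfloor n/\alpha\rfloor$.
2. Adamczak and Bednorz (2015) and Lemańczyk (2021) complete the last block, so that the number of blocks becomes a stopping time. They then bound the stopped sum and the added piece separately. Banerjee and Alquier (2026) stop an exponential supermartingale at the end of that block and then remove the block.
3. The shortest variant of these arguments that we know uses Doob's inequality for the complete blocks and a separate estimate for the last one. Lemma 3.4 replaces both steps and never introduces the sequence of blocks. By (2.1), its error term involves the level $\eta\ge2x/3$ rather than $x/3$. This is what allows us to keep the rate $\lambda_1/3$ with a constant independent of $n$.
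4. The induction is modelled on the classical inductive proof of Lundberg's inequality in ruin theory, an elementary form of the supermartingale argument. See Delsing and Mandjes (2020) for a recent instance. The sum over $k$ in Lemma 3.4 corresponds to the sum over the last regeneration time in Adamczak (2008, Lemma 3). Absorbing the number of blocks into an exponential, in the range where the bound is not trivial, is also a known device; see Lemańczyk (2021, proof of Lemma 5.1).

Fix $s,\lambda>0$ such that $\varphi=\max(\mathbb E_Ae^{\lambda\xi},\mathbb E_Ae^{-\lambda\xi})$ is finite, and let

$$h(w)=e^{\lambda(w-s)}+e^{-\lambda(w+s)}.$$

Then $\varphi\ge1$, $\ \mathbb E_Ah(w+\xi)\le\varphi h(w)$, and $h(w)\ge1$ when $|w|\ge s$.

**Lemma 3.4.** *For all integers $m,n\ge0$ and all real $w$,*

$$q_{m,n}(w):=\mathbb P_A\big(|w+S_n|\ge2s,\ l_n<m\big)\le\varphi^mh(w)+\varepsilon_{m,n},$$

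*where*

$$\varepsilon_{m,n}=\min\Big\{m\,\mathbb P_A(\eta\ge2s),\ \sum_{k=0}^n\mathbb P_A(\eta\ge2s,\ \tau>k)\Big\}.$$

*Proof.* We use induction on $m$. The claim is trivial if $m=0$ or $|w|\ge s$, so let $m\ge1$ and $|w|<s$.

Suppose that $\tau>n$, $\eta<2s$ and $|w+S_n|\ge2s$. Then $|w+\xi/2|>s$ by (2.1). Hence $|w+\xi|\ge2|w+\xi/2|-|w|>s$, and so $h(w+\xi)\ge1$. On $\{\tau\le n\}$ we restart the chain at time $\tau$. With the convention $\varepsilon_{m-1,-1}=0$, this gives

$$\begin{aligned}
q_{m,n}(w)&\le\mathbb P_A(\eta\ge2s,\ \tau>n)+\mathbb E_A[h(w+\xi);\ \tau>n]+\mathbb E_A[q_{m-1,n-\tau}(w+\xi);\ \tau\le n]\\
&\le\mathbb P_A(\eta\ge2s,\ \tau>n)+\varepsilon_{m-1,n-1}+\varphi^{m-1}\mathbb E_Ah(w+\xi)\\
&\le\varepsilon_{m,n}+\varphi^mh(w).\qquad\square
\end{aligned}$$

**Theorem 3.5.** *Assume A1–A3. For all integers $m,n\ge1$ and all $x>0$,*

$$\mathbb P_\nu\big(|S_n|\ge x,\ 1\le l_n\le m\big)\le2\,G(m\sigma^2,x/3)+C_1e^{-\lambda_0x/3}+Ke^{-\lambda_1x/3}, \tag{3.3}$$

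*where*

$$K=\min\left\{\frac{C_2}{\lambda_1^2\sigma^2},\ \sqrt{C_2\,\mathbb E_A\tau^2}\right\}.$$

*The condition $l_n\ge1$ can be dropped if $C_1$ is replaced by $\mathbb E_\nu e^{\lambda_0|S_{\tau\wedge n}|}$.*

*Remark 3.6.* The constant $K$ is finite unless $\sigma=0$ and $\mathbb E_A\tau^2=\infty$. By Proposition 3.2(3), no finite constant works in general in that case. When $\sigma>0$, only the first moment of $\tau$ is needed, as intended in [BC, Remark 3.5].

*Proof.* Let $s=x/3$ and $\lambda=s/(m\sigma^2+Ms)$. If $\sigma>0$, then $\lambda M<1$, and expanding the exponential under A1 gives

$$\varphi^m\le\left(1+\frac{\lambda^2\sigma^2}{2(1-\lambda M)}\right)^m\le\exp\left(\frac{m\lambda^2\sigma^2}{2(1-\lambda M)}\right)=e^{\lambda s/2}.$$

If $\sigma=0$, then $\varphi=1$. In both cases $\varphi^mh(0)\le2e^{-\lambda s/2}=2G(m\sigma^2,s)$.

By Markov's inequality, $\mathbb P_\nu(|\xi|\ge s)\le C_1e^{-\lambda_0s}$. On the rest of the event in (3.3) we have $\tau\le n$ and $|S_n-S_\tau|\ge2s$, and there are fewer than $m$ visits to $A$ in $(\tau,n]$. Restarting at $\tau$ and applying Lemma 3.4 with $w=0$, we bound the probability of this part by

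$$\max_{0\le k<n}q_{m,k}(0)\le2G(m\sigma^2,s)+\varepsilon_{m,n}.$$

It remains to bound $\varepsilon_{m,n}$, using $\mathbb P_A(\eta\ge2s)\le C_2e^{-2\lambda_1s}$. The Cauchy–Schwarz inequality gives

$$\varepsilon_{m,n}\le\mathbb E_A[\tau;\ \eta\ge2s]\le\sqrt{C_2\,\mathbb E_A\tau^2}\;e^{-\lambda_1s}.$$

For the other term of $K$, let $\sigma>0$. We may assume $m\sigma^2\le s^2$, since otherwise $2G(m\sigma^2,s)\ge2e^{-1/2}>1$. As $t^2\le e^t$ for $t\ge0$,

$$\varepsilon_{m,n}\le\frac{s^2}{\sigma^2}\,C_2e^{-2\lambda_1s}\le\frac{C_2}{\lambda_1^2\sigma^2}\,e^{-\lambda_1s}.$$

This proves (3.3). For the last assertion, discard the event $\{|S_{\tau\wedge n}|\ge s\}$ instead of $\{|\xi|\ge s\}$. Outside that event, $|S_n|\ge x$ forces $\tau\le n$ and $|\xi|<s$, and the same argument applies. $\square$

We now deduce the two inequalities of [BC]. In both corollaries, the restriction $\tau\le n$ can be dropped by changing $C_1$ as in Theorem 3.5.

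**Corollary 3.7** (corrected form of [BC, Theorem 3.4]). *Assume A1–A3. For $n\ge1$ and $x>0$,*

$$\mathbb P_\nu(|S_n|\ge x,\ \tau\le n)\le2\,G(n\sigma^2,x/3)+C_1e^{-\lambda_0x/3}+Ke^{-\lambda_1x/3}.$$

*In particular, (3.1) bounds this probability once $C_2$ is replaced by $K$. It does so with $C_2$ unchanged if $\lambda_1\sigma\ge1/30$ or $\mathbb E_A\tau^2\le C_2$.*

*Proof.* Take $m=n$ in Theorem 3.5, and note that $G$ decreases in its second argument. If $\mathbb E_A\tau^2\le C_2$, then $K\le C_2$. Finally, A1 also holds with $(30\sigma,30M)$ in place of $(\sigma,M)$. For these parameters the first term becomes exactly $2G(n\sigma^2,x/90)$, and the constant $K$ is at most $C_2/(900\lambda_1^2\sigma^2)$. $\square$

**Corollary 3.8** (corrected form of [BC, Theorem 3.8]). *Assume A1–A3. For $n\ge1$ and $x,a,N>0$, with $u,s_1,s_2$ as in (3.2),*

$$\begin{aligned}
\mathbb P_\nu(|S_n|\ge x,\ \tau\le n)\le{}&2\,G(\lfloor n/\alpha\rfloor\sigma^2,s_1)+2\,G(\lceil u\rceil\sigma^2,s_2)+\mathbb P_\nu(l_n>n/\alpha+u)\\
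&+C_1e^{-\lambda_0x/3}+Ke^{-\lambda_1x/3}.
\end{aligned} \tag{3.4}$$

*Suppose also that $\sigma^2\le\mathbb E_A\xi^2$, as for both choices in Remark 3.1, or that $u\ge1/900$. Then (3.2) bounds this probability once $C_2$ is replaced by $K$. It does so with $C_2$ unchanged if, in addition, $\lambda_1\sigma\ge1$ or $\mathbb E_A\tau^2\le C_2$.*

*Proof.* Take $m=\lfloor n/\alpha\rfloor+\lceil u\rceil$ in Theorem 3.5. Since $l_n$ is an integer, $l_n\le n/\alpha+u$ implies $l_n\le m$. For positive $d_1,d_2$ we have

$$\frac{(s_1+s_2)^2}{d_1+d_2}\ge\min\left(\frac{s_1^2}{d_1},\frac{s_2^2}{d_2}\right).$$

Hence $G(v_1+v_2,s_1+s_2)\le G(v_1,s_1)+G(v_2,s_2)$, and (3.4) follows because $s_1+s_2=x/3$. The comparison with (3.2) only involves rounding $u$ and is given in the Appendix. The last assertion holds because either condition gives $K\le C_2$. $\square$

*Remark 3.9.* Condition A4 is not used. A second moment of $\tau$ makes $K$ finite, and it also controls the counting term in (3.4), by the argument of Maurer (2003). Indeed, $e^{-t}\le1-t+t^2/2$ for $t\ge0$, so

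$$\mathbb E_Ae^{-\theta\tau}\le\exp\big(-\theta\alpha+\theta^2\mathbb E_A\tau^2/2\big),\qquad\theta\ge0.$$

If $l_n>m$, the $m$ independent return times following the first visit sum to at most $n$. For integers $m\ge n/\alpha$, Markov's inequality with $\theta=(m\alpha-n)/(m\mathbb E_A\tau^2)$ therefore gives

$$\mathbb P_\nu(l_n>m)\le\exp\left(-\frac{(m\alpha-n)^2}{2m\,\mathbb E_A\tau^2}\right).$$

### 3.1. Harris recurrent chains

Suppose that a positive Harris recurrent chain has transition kernel $\Pi$ satisfying $\Pi(y,\cdot)\ge\delta\Phi(\cdot)$ for all $y$ in an accessible set $D$, where $\delta>0$ and $\Phi$ is a probability measure. The split chain of Nummelin (1978) has the atom $D\times\{1\}$, and its first coordinate is the original chain. Theorem 3.5 and its corollaries thus apply, provided that $\tau$, $l_n$ and A1–A3 refer to the split chain.

We make no claim here about minorization in several steps, or about the extensions in [BC] to classes of functions with finite uniform entropy.

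## Appendix

*Comparison of (3.4) with (3.2).* We have

$$G(u\sigma^2,s_2/30)=\exp\left(-\frac{s_2^2}{2(900u\sigma^2+30Ms_2)}\right).$$

We may assume that this is less than $1/18$, since otherwise (3.2) is trivial. In particular $s_2>60M$. It suffices to show that

$$\lceil u\rceil\sigma^2+Ms_2\le900u\sigma^2+30Ms_2.$$

If $u\ge1/900$, this follows from $\lceil u\rceil\le900u$. If $\sigma^2\le\mathbb E_A\xi^2$, then A1 with $p=4$ gives $\sigma^4\le\mathbb E_A\xi^4\le12\sigma^2M^2$. Hence $\sigma^2\le12M^2\le Ms_2$, and the left side is at most $u\sigma^2+2Ms_2$. $\square$

*Proof of Proposition 3.2.* For the first two parts, take the states $0,1,\dots,L$ with $L\ge3$, and let $A=\{0\}$. From $0$ the chain moves to $1$ with probability $p=e^{-2\lambda}$ and otherwise stays. From $1$ it runs deterministically through $2,\dots,L$ and returns to $0$. Let $f(2)=1$, $f(L)=-1$ and $f=0$ elsewhere.

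Under $\mathbb P_A$ we have $\xi=0$, so $\mu(f)=0$ and A1 holds for all $\sigma\ge0$ and $M>0$. Condition A4 holds because $\tau$ is bounded. With $\lambda_0=\lambda_1=\lambda$,

$$C_2=1-p+pe^{2\lambda}\le2.$$

In both parts we take $x=1/2$, $a=1$ and $N=\sqrt n$, so that the counting term in (3.2) vanishes, and we let $\lambda\to\infty$.

(1) Let $\nu=\delta_0$, so that $C_1=1$. Choose

$$n=\lceil\lambda/p\rceil+1,\qquad L=n^2,\qquad M=1/n,\qquad 0\le\sigma^2\le2/L.$$

This range of $\sigma^2$ contains the asymptotic variance, which is $0$. It also contains $\mu(f^2)=2p/(1+pL)$, the literal value of the formula for $\sigma^2(f)$ printed in [BC].

If the chain first leaves $0$ at one of the times $2,\dots,n-1$, then $\tau=1$ and $S_n=1$. Thus

$$\mathbb P_\nu(|S_n|\ge x,\ \tau\le n)\ge1-p-(1-p)^{n-1}\ge1-e^{-2\lambda}-e^{-\lambda}\longrightarrow1.$$

On the other hand, $n\sigma^2\le2/n$ and $M=1/n$, so every $G$-term in (3.1) and (3.2) tends to $0$. The remaining terms are at most $3e^{-\lambda/6}$ in total.

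To obtain a positive variance, replace $f$ by the centered function $f+\delta(\mathbb 1_{\{0\}}-1/\alpha)$. Then $\xi=\delta(1-\tau/\alpha)$ is not constant. For each $\lambda$, choose $\delta>0$ so small that

$$|\xi|\le M,\qquad \sigma^2:=\mathbb E_A\xi^2\le2/L,\qquad C_1,C_2\le3,\qquad n\delta\le1/2.$$

Then A1 holds, $S_n$ changes by at most $1/2$, and both limits are unchanged.

(2) Let $L=3$, $\nu=\delta_1$, $n=1$, $\sigma=0$ and $M=1/\lambda$. Under $\mathbb P_\nu$ we have $S_1=1$ and $\xi=0$, so $C_1=1$. Also $K\le\sqrt{2\cdot16}$. Both bounds, with $K$ in place of $C_2$, tend to $0$, while $\mathbb P_\nu(|S_1|\ge x)=1$.

(3) Attach to the state $0$ disjoint deterministic loops, the $j$-th having $L_j=\lceil e^{3j}/j^2\rceil$ states other than $0$, for $j\ge1$. From $0$ the chain enters loop $j$ with probability $e^{-3j}$, and stays at $0$ with the remaining probability. Let $f$ equal $j$ at the first state of loop $j$, $-j$ at its last state, and $0$ elsewhere. Take $A=\{0\}$ and $\nu=\delta_0$.

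Then $\xi=0$, $\alpha=1+\sum_je^{-3j}L_j<\infty$ and $\mathbb E_A\tau^2=\infty$. Conditions A1–A3 hold with $\sigma=0$ and $M=\lambda_0=\lambda_1=1$. The chain is irreducible, aperiodic and positive recurrent, and $S_n=j$ when $X_n$ is any state of loop $j$ other than the last. Therefore

$$\lim_{n\to\infty}\mathbb P_\nu(S_n=j,\ \tau\le n)=\frac{(L_j-1)e^{-3j}}{\alpha}\ge\frac1{2\alpha j^2}.$$

With $x=j$ and any finite constant in place of $C_2$, the bound (3.1) does not depend on $n$ and decays exponentially in $j$. It therefore fails for large $j$ and $n$. $\square$

## References

- R. Adamczak. A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. *Electron. J. Probab.* **13**, 1000–1034 (2008).
- R. Adamczak and W. Bednorz. Exponential concentration inequalities for additive functionals of Markov chains. *ESAIM Probab. Stat.* **19**, 440–481 (2015).
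- I. Banerjee and P. Alquier. Self-normalized Bernstein inequalities for regenerative processes and applications to learning without independence. arXiv:2610.30119 (2026).
- [BC] P. Bertail and G. Ciołek. New Bernstein and Hoeffding type inequalities for regenerative Markov chains. *ALEA Lat. Am. J. Probab. Math. Stat.* **16** (2019).
- S. Clémençon. Moment and probability inequalities for sums of bounded additive functionals of regular Markov chains via the Nummelin splitting technique. *Statist. Probab. Lett.* **55**, 227–238 (2001).
- G. Delsing and M. Mandjes. A transient Cramér–Lundberg model with applications to credit risk. arXiv:2005.06970 (2020).
- D. Huang and X. Li. Bernstein-type inequalities for Markov chains and Markov processes: a simple and robust proof. arXiv:2408.04930 (2024).
- M. Lemańczyk. General Bernstein-like inequality for additive functionals of Markov chains. *J. Theoret. Probab.* **34** (2021). arXiv:1811.09870.
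- A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.* **4** (1), Article 15 (2003).
- E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* **43**, 309–318 (1978).
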